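# The Worst-Case Error of Convex Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much accuracy Convex-NMF, the factorization $X\approx XWG^T$ with $W,G\ge0$, can lose relative to the SVD. Over real matrices with singular values $\sigma_1\ge\dots\ge\sigma_p$ and any number of columns, the worst squared error with $k$ factors is
$$\sum_i\min\Big\{\sigma_i^2,\ \frac{i\,\sigma_1^2}{\ln^2(k+1)}\Big\},$$
up to absolute constant factors and an additive $O(\sigma_1^2)$. A random sample of $k$ data points attains the upper bound. We then consider whitened data ($XX^T=I_p$, not necessarily centered) with $p$ large. In the worst case, relative squared error $\varepsilon\in[1/p,\,0.49]$ takes $\exp\Theta(\sqrt{p/\varepsilon})$ factors, and explaining any fixed fraction of $\|X\|^2$ takes at least $\exp(p^{1/6})$. Semi-NMF fits our examples exactly with $p$ factors. The upper bound rests on a rank inequality for matrices with nonpositive off-diagonal entries, and the examples come from finite geometries.

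**Index Terms**

Nonnegative Matrix Factorization, Singular Value Decomposition, Column Sampling, Lower Bounds

## I. Introduction

Constraints make matrix factors easier to interpret, usually at some cost in accuracy. Nonnegative matrix factorization (NMF) [1] is the best known example. Ding, Li and Jordan [2] extended it to mixed-sign data in two ways. Semi-NMF keeps only the coefficients nonnegative. Convex-NMF also requires each basis vector to be a convex combination of data points. They related both models to K-means and rewrote the Convex-NMF objective in terms of the singular values of the data. On a small example they found that Semi-NMF is about as accurate as the SVD, and that Convex-NMF is a little worse.

The observation about Semi-NMF now has a general explanation. Gillis and Kumar [3] proved that Semi-NMF with $r+1$ factors is at least as accurate as the rank-$r$ SVD. Taking the basis vectors from the data is also cheap, provided that the coefficients may have either sign: $O(r/\varepsilon)$ columns come within a factor $1+\varepsilon$ of the rank-$r$ error [5], following work on column sampling in [4].

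Less is known when the two constraints are imposed together. Guarantees for archetypal analysis [6], [7] and for approximate conic hulls [8] compare an algorithm with the best constrained solution, and do not say how good that solution is. The only general bounds that we know on the required number of factors come from covering the directions of the data, and they are exponential in the rank.

In this paper we give upper and lower bounds for Convex-NMF for every spectrum. They match up to constant factors whenever the error is large compared with $\sigma_1^2$. For whitened data in dimension $p$ and a fixed relative squared error below $1/2$, they place Convex-NMF strictly between its neighbors. In the worst case Semi-NMF needs $\Theta(p)$ factors, Convex-NMF needs $\exp\Theta(\sqrt p)$, and K-means needs $\exp\Theta(p)$. The lower bounds concern the global optimum, so no algorithm can avoid them.

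Our main tool is a one-sided relative of Alon's rank bound for perturbed identity matrices [9]. That bound needs all off-diagonal entries to be small in absolute value, whereas ours uses only their sign and their average. The average entry of a low-rank matrix also governs the results of [10] on all-zero submatrices, which assume that the nonzero entries are bounded away from zero. Our proof uses quadratic optimization over the simplex in the manner of Motzkin and Straus [11], and the leave-one-out device for random convex hulls [12]. Our examples place sign vectors on the blocks of a design, as Steiner frames do [13]. The design comes from the quotient idea of Füredi [14].

Section II states the results. Section III gives the sampling algorithm and proves the upper bounds. Section IV constructs hard data for every spectrum, and Section V strengthens the construction for whitened data. Section VI collects some consequences, and Section VII concludes.

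## II. The error of Convex-NMF

Let $X=(\mathbf x_1,\dots,\mathbf x_n)\in\mathbb R^{p\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_2$ for the spectral norm. For $k\ge1$ define
$$J_k(X)=\inf_{W,G\in\mathbb R_+^{n\times k}}\|X-XWG^T\|^2,\qquad L=\ln(k+1).$$
By rescaling $G$, we may always take the columns of $W$ to be probability vectors. The rows of $G$ need not sum to one.

### A. General spectra

Define
$$\Phi_k(\sigma)=\sum_{i=1}^p\min\Big\{\sigma_i^2,\ \frac{i\,\sigma_1^2}{L^2}\Big\}.\tag{1}$$

**Theorem 1:** Let $k\ge1$ and $\sigma_1\ge\dots\ge\sigma_p>0$.

(A) Every real matrix $X$ with these singular values satisfies $J_k(X)\le129\,\Phi_k(\sigma)$.

(B) For some $n$ there is a matrix $X\in\mathbb R^{p\times n}$ with these singular values such that
$$J_k(X)\ge2^{-22}\,\Phi_k(\sigma)-2\sigma_1^2.$$
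Its first row is a positive constant, and its other rows have mean zero.

We have not optimized the constants. Semi-NMF with $\operatorname{rank}(X)$ factors is exact whenever the row space of $X$ contains a positive vector [3, Theorem 2]. This condition holds in part (B) and in the examples of Section V.

### B. Whitened data

We call $X$ *whitened* if $XX^T=I_p$, so that $\|X\|^2=p$. No centering is assumed. Let $K(p,\varepsilon)$ be the least $k$ such that $J_k(X)\le\varepsilon p$ for every whitened $X$ with $p$ rows and any number of columns.

**Theorem 2:** (A) For all $p$ and all $0<\varepsilon<1$, we have $K(p,\varepsilon)\le\exp(8\sqrt{p/\varepsilon})$.

(B) For every $\varepsilon_0\in(0,1/2)$ there is $c>0$ such that $K(p,\varepsilon)\ge\exp(c\sqrt{p/\varepsilon})$ for all sufficiently large $p$ and all $\varepsilon\in[1/p,\varepsilon_0]$.

(C) For every fixed $\varepsilon\in(0,1)$, we have $K(p,\varepsilon)\ge\exp(p^{1/6})$ for all sufficiently large $p$.

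For comparison, consider K-means on the cube $\{\pm1\}^p$. A cluster containing a fraction $\pi$ of the points has a centroid of squared norm at most $2\ln(1/\pi)$. Hence $k$ clusters explain at most a fraction $2\ln k/p$, and relative squared error $\varepsilon$ requires $k\ge\exp((1-\varepsilon)p/2)$.

### C. An illustration

Consider the whitened matrix
$$X=\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\end{pmatrix}.$$
Semi-NMF is exact with three factors. Convex-NMF needs four, because the columns generate a cone with four extreme rays.

In the same way, an exact fit of the points $(1,\mathbf z)$ with $\mathbf z\in\{\pm1\}^d$ needs $2^d$ factors. This says little about approximation. For $d\ge3$, a multiple of the average of the $d$ neighbors of $(1,\mathbf z)$ lies within distance $2/(d-2)$ of it. The real question is how many whitened points can each be *far* from the cone generated by the others. Section III bounds this number, and Sections IV and V construct such points.

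## III. Algorithm and analysis

### A. Algorithm

For $X\neq0$ we compute a factorization in two steps.

(S1) Draw $k$ indices independently, choosing $i$ with probability $\|\mathbf x_i\|^2/\|X\|^2$ as in [4]. Let the columns of $W$ be the corresponding coordinate vectors.

(S2) Compute $G\ge0$ by nonnegative least squares.

**Theorem 3:** Let $0\le r\le p$ and $R_r^2=\sum_{i>r}\sigma_i^2$. The algorithm satisfies
$$\big(\mathbb E\,\|X-XWG^T\|^2\big)^{1/2}\le R_r+\frac{8r\sigma_1}{L}.\tag{2}$$

**Proof.** Scale $X$ so that $\|X\|=1$, and let $D$ be the left side of Eq. (2). Since $G=0$ is feasible,
$$D-R_r\le1-R_r\le1-R_r^2\le r\sigma_1^2.$$
This settles the cases $r=0$ and $\sigma_1\le8/L$. We may therefore assume that $r\ge1$, $\sigma_1>8/L$ and $D>\max\{R_r,\,8r\sigma_1/L\}$. In particular, $D\sigma_1>512/L^3$.

Let $N=k+1$. Draw $N$ columns as in (S1), normalize them to unit length, and collect them in $Y=(\mathbf y_1,\dots,\mathbf y_N)$. Then $\mathbb E\,\mathbf y_i\mathbf y_i^T=XX^T$. Let $d_i$ be the distance from $\mathbf y_i$ to the cone generated by the other $k$ samples. Let $t_i$ be its distance to the span of the top $r$ left singular vectors of $X$. Distance to a cone is positively homogeneous, so
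$$\mathbb E\,d_i^2=D^2,\qquad \mathbb E\,t_i^2=R_r^2.$$
By independence, $\mathbb E\|YY^T-NXX^T\|^2\le N$. Hence $\mathbb E\|Y\|_2^2\le N\sigma_1^2+\sqrt N$.

We take expectations in Proposition 4 (see below), apply the Cauchy–Schwarz inequality and divide by $N$. This gives
$$D^2-R_r^2\le N^{-1/4}+\frac{4r}{L}\Big(N^{-1/4}+D\sqrt{\sigma_1^2+N^{-1/2}}\Big).\tag{3}$$
Since $N=e^L$ and $L^je^{-cL}\le(j/(ce))^j$, we have
$$N^{-1/4}\le\frac{1201}{L^4}\le\frac{2.35\,D\sigma_1}{L},\qquad N^{-1/4}\le\frac{87}{L^3}\le0.17\,D\sigma_1,\qquad N^{-1/2}\le\frac{2.2}{L^2}\le0.035\,\sigma_1^2.$$
The right side of Eq. (3) is therefore at most $8rD\sigma_1/L$. The left side is at least $D(D-R_r)$. Dividing by $D$ gives Eq. (2). □

**Proof of Theorems 1(A) and 2(A).** The indices with $\sigma_i^2>i\sigma_1^2/L^2$ form an initial segment $1,\dots,r$, possibly empty. For this $r$ we have $\Phi_k\ge R_r^2+r^2\sigma_1^2/(2L^2)$. By Cauchy–Schwarz, the square of the right side of Eq. (2) is at most $(1+128)\Phi_k$.

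For whitened data, the choice $r=p$ gives $J_k(X)\le64p^2/L^2$. This is at most $\varepsilon p$ when $k=\lfloor\exp(8\sqrt{p/\varepsilon})\rfloor$. □

### B. Distance to the cone of the other points

**Proposition 4:** Let $Y=(\mathbf y_1,\dots,\mathbf y_N)$ have unit columns, with $N\ge2$. Let $V$ be a subspace of dimension $r\ge1$. Let $d_i$ be the distance from $\mathbf y_i$ to the cone generated by the other columns, and let $t_i$ be its distance to $V$. Then, with $\mathbf d=(d_1,\dots,d_N)$,
$$\sum_i(d_i^2-t_i^2)\le N^{3/4}+\frac{4r}{\ln N}\Big(N^{3/4}+\|\mathbf d\|\,\|Y\|_2\Big).\tag{4}$$

**Proof.** Let $\mathcal I=\{i:d_i^2-t_i^2\ge N^{-1/4}\}$. The other indices contribute at most $N^{3/4}$, so we may assume that $\mathcal I$ is nonempty. For $i\in\mathcal I$ put $e_i=(d_i^2-t_i^2)^{1/2}\le1$. It remains to bound $Z=\sum_{i\in\mathcal I}e_i^2$.

Let $\boldsymbol\rho_i$ be the residual of $\mathbf y_i$ after projection onto the cone of the other columns. The optimality conditions for this projection give
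$$\boldsymbol\rho_i^T\mathbf y_i=\|\boldsymbol\rho_i\|^2=d_i^2,\qquad\boldsymbol\rho_i^T\mathbf y_j\le0\quad(j\ne i).$$
Define matrices with columns indexed by $\mathcal I$:
$$U=(\boldsymbol\rho_i/e_i),\qquad B+C=(\mathbf y_i/e_i),\qquad A=2U^T(B+C),$$
where the columns of $B$ lie in $V$ and those of $C$ lie in $V^\perp$. The off-diagonal entries of $A$ are nonpositive, and $A_{ii}=2d_i^2/e_i^2\le2N^{1/4}$.

For $S\subseteq\mathcal I$, let $U_S,B_S,C_S$ be the column submatrices and $A_S$ the principal submatrix. Let $P$ be the orthogonal projector onto the row space of $B_S$. It has rank at most $r$, and $B_S(I-P)=0$. Thus
$$\operatorname{Tr}(A_SP)=2\|U_S\|^2-2\operatorname{Tr}\big(U_S^TC_S(I-P)\big)\ge\|U_S\|^2-\|C_S\|^2=|S|.$$

We may now apply Proposition 5 (see below) with $a=2N^{1/4}$, $b=2N^{3/4}$ and $v_i=e_i^2/Z$. For this vector,
$$\|\mathbf v\|^2\le\frac1Z,\qquad\|U\mathbf v\|\le\frac{\sum_{i\in\mathcal I}e_id_i}{Z}\le\frac{\|\mathbf d\|}{\sqrt Z},\qquad\|(B+C)\mathbf v\|\le\frac{\|Y\|_2}{\sqrt Z}.$$
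We obtain $\frac12\ln N\le\frac{2r}{Z}\big(N^{3/4}+\|\mathbf d\|\,\|Y\|_2\big)$, which is the required bound on $Z$. □

### C. A rank inequality

**Proposition 5:** Let $A$ be a real square matrix with $A_{ij}\le0$ for $i\ne j$ and $A_{ii}\le a$, where $a>0$. Suppose that for every nonempty index set $S$ there is an orthogonal projector $P$ of rank at most $r$ with $\operatorname{Tr}(A_SP)\ge|S|$. Then for every probability vector $\mathbf v$ and every $b\ge a$,
$$\ln(b/a)\le r\big(b\|\mathbf v\|^2-\mathbf v^TA\mathbf v\big).\tag{5}$$

**Proof.** For $\tau\ge a$, let $f(\tau)$ be the minimum of $\mathbf w^T(\tau I-A)\mathbf w$ over probability vectors $\mathbf w$. The matrix $\tau I-A$ is entrywise nonnegative, so $f(\tau)\ge0$.

Let $\mathbf w$ be a minimizer, restricted to its support $S$, and put $Q=\tau I-(A_S+A_S^T)/2$. The first-order condition is $Q\mathbf w=f(\tau)\mathbf 1$. The second-order condition is $\mathbf z^TQ\mathbf z\ge0$ whenever $\mathbf 1^T\mathbf z=0$. Every vector in $\mathbb R^S$ has the form $\mathbf z+c\mathbf w$ with $\mathbf 1^T\mathbf z=0$, and
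$$(\mathbf z+c\mathbf w)^TQ(\mathbf z+c\mathbf w)=\mathbf z^TQ\mathbf z+c^2f(\tau)\ge0.$$
Hence $Q$ is positive semidefinite. It follows that $|S|\le\operatorname{Tr}(A_SP)\le\tau r$, and so $\|\mathbf w\|^2\ge1/|S|\ge1/(\tau r)$.

For $a\le\tau'<\tau$, using $\mathbf w$ as a trial vector at $\tau'$ gives
$$f(\tau)-f(\tau')\ge(\tau-\tau')\|\mathbf w\|^2\ge\frac{\tau-\tau'}{\tau r}.$$
Summing over finer and finer partitions of $[a,b]$ yields $f(b)\ge r^{-1}\ln(b/a)$. Finally, $f(b)\le b\|\mathbf v\|^2-\mathbf v^TA\mathbf v$. □

## IV. Hard data for a prescribed spectrum

If one row of the data is constant, a large total coefficient $\sum_jG_{ij}$ produces a large error in that row. We construct the other rows so that a small total coefficient produces a large error in them. Expectations over finite sets are uniform throughout.

### A. Signed lines

Let $q$ and $m$ be powers of two with $2\le q\le m\le q^2$, and put $h=m/q$. Let $\pi$ be an $\mathbb F_2$-linear map from $\mathbb F_q$ onto an $\mathbb F_2$-vector space $H$ with $h$ elements. The *points* are the $m$ elements of $\mathbb F_q\times H$. The *lines* are
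$$\ell_{\alpha,\beta}=\{(x,\pi(\alpha x)+\beta):x\in\mathbb F_q\},\qquad(\alpha,\beta)\in\mathbb F_q\times H.$$
Lines with different indices are regarded as different. Each line has $q$ points, and each point lies on $q$ of the $m$ lines. Different lines with the same $\alpha$ are disjoint. Lines with different $\alpha$ share $|\ker\pi|=q/h$ points.

Let $\Omega$ consist of all pairs $\omega=(\ell,\mathbf v)$, where $\mathbf v\in\mathbb R^m$ has entries $\pm1$ on $\ell$ and $0$ elsewhere. Let the vectors $\mathbf c_\ell\in\mathbb R^{m-1}$ be the vertices of a regular simplex, with $\mathbf c_\ell^T\mathbf c_{\ell'}=m[\ell=\ell']-1$. Here brackets denote an indicator. Define
$$\phi(\omega)=(\sqrt h\,\mathbf v,\ \mathbf c_\ell)\in\mathbb R^{2m-1}.\tag{6}$$
A given point lies on a random line with probability $1/h$, and the signs are independent. Therefore $\mathbb E\phi=0$ and $\mathbb E\phi\phi^T=I$.

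**Proposition 6:** Let $k\le e^{q/8}$, and let $\mathbf f_1,\dots,\mathbf f_k$ lie in the convex hull of $\phi(\Omega)$. Then at least half of the elements $\omega\in\Omega$ satisfy
$$\Big\|\phi(\omega)-\sum_jg_j\mathbf f_j\Big\|^2\ge\frac m{32}\qquad\text{for all }\mathbf g\ge0\text{ with }\sum_jg_j\le\frac h8.\tag{7}$$

**Proof.** Write $\mathbf f_j=\sum_{\omega'}w_j(\omega')\phi(\omega')$, where $w_j$ is a probability distribution. Call $\omega$ and $\omega'$ *close* if $\ell=\ell'$ and $\mathbf v^T\mathbf v'>q/2$. By Hoeffding's inequality, each element is close to at most a fraction $e^{-q/8}/m$ of $\Omega$.

Let $s(\omega)$ be the total mass that $w_1,\dots,w_k$ give to elements close to $\omega$. Then $\mathbb E s\le1/m\le1/h$. By Markov's inequality, at least half of the elements have $s(\omega)\le2/h$.

Fix such an $\omega$, and put $\mathbf u=(\sqrt h\,\mathbf v,\,-\mathbf c_\ell/2)$. Then $\|\mathbf u\|^2\le5m/4$, and
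$$\mathbf u^T\phi(\omega')=h\,\mathbf v^T\mathbf v'-\frac m2[\ell=\ell']+\frac12.$$
This equals $(m+1)/2$ at $\omega'=\omega$. It is at most $(m+1)/2$ if $\omega'$ is close to $\omega$, and at most $q+\frac12\le\frac54q$ otherwise. The measure $\sum_jg_jw_j$ has total mass at most $h/8$, of which at most $(h/8)s(\omega)\le1/4$ lies on elements close to $\omega$. Hence
$$\mathbf u^T\Big(\phi(\omega)-\sum_jg_j\mathbf f_j\Big)\ge\frac34\cdot\frac{m+1}2-\frac h8\cdot\frac{5q}4\ge\frac{7m}{32}.$$
By Cauchy–Schwarz, the left side of Eq. (7) is at least $(7m/32)^2/(5m/4)\ge m/32$. □

### B. Proof of Theorem 1(B)

We use one copy of the construction for each dyadic range of singular values. Let $\mathcal M$ be the set of powers of two $m$ with $8L\le m\le p/4$. For $m\in\mathcal M$, let $q_m$ be the least power of two that is at least $\max\{8L,\sqrt m\}$. Then $2\le q_m\le m\le q_m^2$ and $k\le e^{q_m/8}$. Moreover, $h_m=m/q_m$ satisfies
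$$h_m^2\ge\gamma_m:=\min\Big\{\frac{m^2}{256L^2},\ \frac m4\Big\},\qquad\text{and}\qquad\gamma_{2m}\ge2\gamma_m.\tag{8}$$

Define a random vector $\boldsymbol\xi\in\mathbb R^p$ as follows. Its first coordinate is $1$. For each $m\in\mathcal M$, coordinates $2m,\dots,4m-2$ hold an independent copy of the vector in Eq. (6) with parameters $(q_m,m)$. All other coordinates are independent random signs. Then $\mathbb E\boldsymbol\xi\boldsymbol\xi^T=I$.

Let $X$ have one column $n^{-1/2}\operatorname{diag}(\sigma)\boldsymbol\xi$ for each of the $n$ equally likely outcomes. This matrix has the required singular values and row means.

Fix $W$ and $G$, where the columns of $W$ are probability vectors. After the scaling is removed, each factor restricted to block $m$ lies in the convex hull considered in Proposition 6. Call a column *$m$-good* if its block $m$ satisfies Eq. (7). At least half of the columns are $m$-good.

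Consider one column, and let $t$ be its total coefficient. We multiply its squared error by $n$ and bound the contributions separately.

- The first row contributes $\sigma_1^2(t-1)^2$.
- If the column is $m$-good and $t\le h_m/8$, block $m$ contributes at least $m\sigma_{4m}^2/32$.
- Every block with $t>h_m/8$ has $\gamma_m<64t^2$. By Eq. (8), the sum of $\gamma_m$ over these blocks is at most $128t^2\le256\big((t-1)^2+1\big)$.

Thus the scaled error plus $\sigma_1^2$ is at least the sum of $\min\{m\sigma_{4m}^2/32,\ \sigma_1^2\gamma_m/256\}$ over those $m$ for which the column is $m$-good. Averaging over the columns and using $\sigma_1\ge\sigma_{4m}$ gives
$$J_k(X)+\sigma_1^2\ge\frac12\sum_{m\in\mathcal M}\min\Big\{\frac{m\sigma_{4m}^2}{32},\frac{\sigma_1^2\gamma_m}{256}\Big\}\ge2^{-22}\sum_{m\in\mathcal M}\min\Big\{4m\sigma_{4m}^2,\frac{32m^2\sigma_1^2}{L^2}\Big\}.$$
The last minimum is at least the sum of the terms of Eq. (1) with $4m\le i<8m$. These ranges cover all $i$ with $4m_0\le i\le p$, where $m_0<16L$ is the least power of two that is at least $8L$. The terms with $i<4m_0$ sum to at most $8m_0^2\sigma_1^2/L^2\le2^{11}\sigma_1^2$. Hence $J_k(X)\ge2^{-22}\Phi_k(\sigma)-2\sigma_1^2$. □

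## V. Hard whitened data

Theorem 1(B) gives Theorem 2(B) only for very small $\varepsilon$. Larger errors need two more careful examples, and we analyze both with the same certificate.

### A. A certificate

Let $\Omega$ be a set of size $n$, and let $V$ be a $p$-dimensional space of real functions on $\Omega$ that contains the constants. Choose a basis $\phi=(\phi_1,\dots,\phi_p)$ of $V$ with $\phi_1=1$ and $\mathbb E\phi\phi^T=I$. The matrix $X_V$ with columns $n^{-1/2}\phi(\omega)$ is whitened.

**Lemma 7:** Let $A$ be a symmetric $\Omega\times\Omega$ matrix whose rows belong to $V$. Suppose that its diagonal entries are at least $a>0$, all its entries are at most $M$, and each row has at most $\eta n$ positive entries. If $M\sqrt{pk\eta}\le a$, then
$$J_k(X_V)\ge\frac{\big(a-M\sqrt{pk\eta}\big)^2}{\mathbb E\,A(\omega,\omega')^2},\tag{9}$$
where $\omega$ and $\omega'$ are independent.

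**Proof.** Fix $W$ with probability columns $w_j$, and choose $G$ optimally. The approximation $\hat\phi(\omega)$ is then the projection of $\phi(\omega)$ onto a convex cone, so $\|\hat\phi(\omega)\|\le\|\phi(\omega)\|$. Its first coordinate is the total coefficient $t(\omega)$. Hence $\mathbb Et^2\le p$.

Let $s(\omega)=\max_jw_j(\{\omega':A(\omega,\omega')>0\})$. By symmetry of $A$, we have $\mathbb Es^2\le\mathbb Es\le k\eta$.

Write $A(\omega,\cdot)=\mathbf u(\omega)^T\phi(\cdot)$. Then $\mathbb E\|\mathbf u\|^2=\mathbb EA^2$ and $\mathbf u^T\hat\phi\le Mts$. Therefore
$$\mathbb E\,\mathbf u^T(\phi-\hat\phi)\ge a-M\sqrt{pk\eta}.$$
The error is $\mathbb E\|\phi-\hat\phi\|^2$, so Cauchy–Schwarz gives Eq. (9). □

### B. Two examples

In the next two propositions, $\delta\le1/4$ is a fixed negative power of two and $q$ tends to infinity through powers of four.

**Proposition 8:** There is a whitened matrix $X$ with $p=(1+\delta)q^2$ rows such that, for all $k\le\exp(\delta^2q/4)$,
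$$\frac{J_k(X)}p\ge\frac{(1-\delta)^2}{(1+\delta)(2+\delta)}-o(1).$$

**Proof.** In the plane $\mathbb F_q^2$, take the $\delta q^2$ lines whose slopes lie in a fixed set of size $\delta q$. As before, let $\Omega$ consist of the pairs $(\ell,\mathbf v)$ with $\mathbf v$ a sign vector supported on $\ell$. Let $V$ be spanned by the $q^2$ coordinates of $\mathbf v$ and the $\delta q^2$ indicators of the value of $\ell$. These functions are orthogonal, and the indicators sum to one. Define
$$A(\omega,\omega')=\mathbf v^T\mathbf v'-1-\delta q\,[\ell=\ell'].$$
We may take $a=(1-\delta)q-1$ and $M=q$.

Different lines share at most one point. A positive entry therefore requires $\ell=\ell'$ and $\mathbf v^T\mathbf v'>\delta q$. By Hoeffding's inequality we may take $\eta=\exp(-\delta^2q/2)$, and then $M\sqrt{pk\eta}=o(1)$.

Given the two lines, $\mathbf v^T\mathbf v'$ has mean zero and variance $|\ell\cap\ell'|$. Each point lies on a random line with probability $1/q$, so $\mathbb E|\ell\cap\ell'|=1$. Thus
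$$\mathbb EA^2=1+\mathbb E\big(1+\delta q[\ell=\ell']\big)^2=2+\delta+2/q.$$
Lemma 7 completes the proof. □

The limit $1/2$ arises because the constant subtracted in $A$ has the same mean square as $\mathbf v^T\mathbf v'$. To go beyond it, we start from vectors whose positive inner products are much smaller than their negative ones.

**Proposition 9:** There is a whitened matrix $X$ with $p=\Theta(q^3)$ rows such that, for all $k\le\exp(\frac14\delta^2\sqrt q\ln q)$,
$$\frac{J_k(X)}p\ge\frac{(1-\delta)^2}{(1+\delta)(1+3\sqrt\delta)^2}-o(1).$$

**Proof.** We use a classical fact [15]: an elliptic quadric in the projective space $PG(3,q)$ has $q^2+1$ points and meets every plane in $1$ or $q+1$ points.

Let $\mathcal Q\subset\mathbb F_q^4$ be the set of $\nu=(q^2+1)(q-1)$ nonzero vectors representing these points. For $x\in\mathbb F_q^4$ put
$$\psi(x)=\big((-1)^{\operatorname{tr}(y\cdot x)}\big)_{y\in\mathcal Q},$$
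where $\operatorname{tr}$ is the trace onto $\mathbb F_2$. Then $\|\psi(x)\|^2=\nu$ and $\mathbb E\psi\psi^T=I$. For $x\ne x'$, let $j$ be the number of points of the quadric on the plane $(x-x')^\perp$. Summing over scalar multiples gives
$$\psi(x)^T\psi(x')=qj-(q^2+1)\in\{q-1,\ -(q^2-q+1)\}.\tag{10}$$

Partition $\mathbb F_q^4$ arbitrarily into $\delta q^3$ cells of size $d=q/\delta$, and put $s=\delta\sqrt q$. Let $\Omega$ be the family of $s$-element sets $T$ that lie in a single cell. Define
$$\mathbf z(T)=s^{-1/2}\sum_{x\in T}\psi(x),\qquad A(T,T')=\mathbf z(T)^T\mathbf z(T')-sq-\delta\nu\,[\text{same cell}].$$
Let $V$ be spanned by the coordinates of $\mathbf z$ and the cell indicators. Then $p\le(1+\delta+o(1))\nu$.

*Entries.* By Eq. (10), we have $\mathbf z(T)^T\mathbf z(T')\le\nu|T\cap T'|/s+sq$ and $\|\mathbf z(T)\|^2\ge\nu-sq^2$. So we may take $M=\nu$ and $a=(1-\delta-o(1))\nu$. A positive entry requires $|T\cap T'|>\delta s$. By a union bound over subsets of $T$, this has probability at most
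$$2^s(s/d)^{\delta s}\le2^sq^{-\delta s/2}=:\eta.$$
In the stated range of $k$ it follows that $M\sqrt{pk\eta}=o(1)$.

*Mean square.* Let $\boldsymbol\mu$ be the mean of $\psi$ over a random cell, and let $B=\mathbb E\boldsymbol\mu\boldsymbol\mu^T$. Then $0\preceq B\preceq I$. By Eq. (10),
$$\|B\|^2\le\operatorname{Tr}B\le\nu/d+q\le\delta q^2+q.$$
Sampling without replacement gives
$$\mathbb E\,\mathbf z\mathbf z^T=\Big(1-\frac{s-1}{d-1}\Big)I+\frac{(s-1)d}{d-1}\,B.$$
This matrix is positive definite, so $p\ge\nu$. Its Frobenius norm is the root mean square of $\mathbf z(T)^T\mathbf z(T')$, and is at most $\sqrt\nu+s\|B\|\le(1+\delta^{3/2}+o(1))\sqrt\nu$.

The other two terms of $A$ have root mean squares $(\delta+o(1))\sqrt\nu$ and $(\sqrt\delta+o(1))\sqrt\nu$. By the triangle inequality, $\mathbb EA^2\le(1+3\sqrt\delta+o(1))^2\nu$. Lemma 7 completes the proof. □

### C. Proof of Theorem 2(B) and (C)

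We first pass to arbitrary large $p$. In either proposition, choose the largest $q$ for which the example has at most $\delta p$ rows. For fixed $\delta$ it has $\Theta(p)$ rows. Form a block-diagonal matrix from as many copies as fit, and fill the remaining rows with an identity block. The result is whitened, and the copies occupy at least $(1-\delta)p$ rows.

Each diagonal block of $X-XWG^T$ has the form $X_b-X_bW_bG_b^T$ with $W_b,G_b\ge0$. Hence $J_k(X)\ge\sum_bJ_k(X_b)$.

As $\delta\to0$, the fractions in Propositions 8 and 9 tend to $1/2$ and $1$. Thus for fixed $\varepsilon_0<1/2$ and $\varepsilon<1$ there are $c_1,c_2>0$ such that, for large $p$,
$$K(p,\varepsilon_0)\ge\exp(c_1\sqrt p),\qquad K(p,\varepsilon)\ge\exp(c_2\,p^{1/6}\ln p).$$
The second bound proves (C). Since $K$ is nonincreasing in its second argument, the first proves (B) for $2^{-25}\le\varepsilon\le\varepsilon_0$.

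Finally, let $1/p\le\varepsilon\le2^{-25}$ and $k=K(p,\varepsilon)$. When all $\sigma_i=1$, we have $\Phi_k\ge\frac p2\min\{1,p/L^2\}$. Theorem 1(B) gives
$$3\varepsilon p\ge\varepsilon p+2\ge2^{-23}\,p\,\min\{1,p/L^2\}.$$
The minimum must be below one, and so $L^2\ge2^{-25}p/\varepsilon$. For large $p$ we have $\ln k\ge L/2$, which completes the proof of (B). □

## VI. Additional remarks

### A. Other factorizations and sparsity

Cluster-NMF [2] and archetypal analysis [6] are restrictions of Convex-NMF, so all of the lower bounds apply to them. Theorem 3 depends only on inner products. It therefore holds for Kernel-NMF with a positive semidefinite kernel, where the $\sigma_i^2$ are the eigenvalues of the kernel matrix.

The matrix $W$ from (S1) has one nonzero entry per column. General convex combinations can help on a given data set. By Theorem 1, however, they improve the worst case for a given spectrum by at most a constant factor and an additive $O(\sigma_1^2)$.

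### B. Shifting the data

If $X\mathbf 1=0$, the cone generated by the columns is their whole span. Convex-NMF then has the same optimal error as Semi-NMF. In particular, setting the first row of $X_V$ to zero gives centered data that Convex-NMF fits exactly with $p$ factors.

Restoring that row shifts every data point by one vector, whose length is $p^{-1/2}$ times the root mean square length of the points. In Proposition 8 with small $\delta$, this shift raises the number of factors needed for relative squared error $0.49$ from at most $p$ to $\exp\Omega(\sqrt p)$. The experiments in [2] found that a different shift, into the nonnegative orthant, harms clustering accuracy.

### C. The rank inequality

Suppose that an $N\times N$ matrix has rank at most $r$, unit diagonal, nonpositive off-diagonal entries, and average entry at least $-\beta$, where $\beta\ge0$. Then
$$N\le r\,e^{1+\beta r}.\tag{11}$$
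For $N\ge r$, this is Proposition 5 with $a=1$, $b=N/r$, uniform $\mathbf v$, and $P$ the projector onto the row space of $A_S$.

The exponent has the right order. In Section IV-A with $h\ge4$, greedily choose $\lceil e^{q/8}\rceil$ elements on each line, no two of them close. On these elements the matrix $h\mathbf v^T\mathbf v'-\frac m2[\ell=\ell']-q$ has rank at most $2m$ and nonpositive off-diagonal entries. Its diagonal is constant and at least $m/4$, and its average entry is at least $-q-\frac12$. Dividing by the diagonal gives $N\ge\frac r2e^{\beta r/80}$ with $r=2m$ and $\beta=5/h$. These values of $\beta$ range from order $r^{-1/2}$ to order one.

## VII. Conclusions

We have determined the worst-case error of Convex-NMF for every spectrum, up to constant factors and an additive $O(\sigma_1^2)$. Nonnegative coefficients and data-based factors are each inexpensive alone. Together they can require $\exp\Theta(\sqrt p)$ factors on whitened, uncentered data at any fixed relative squared error below $1/2$, and column sampling attains this order. Our examples have mixed signs and very many columns, so they do not conflict with good performance on particular data sets.

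For a fixed relative squared error in $[1/2,1)$, our bounds place $\ln K(p,\varepsilon)$ between $p^{1/6}$ and $O(\sqrt p)$. We leave open whether the exponent changes in this range.

## References

[1] D. D. Lee and H. S. Seung, "Learning the parts of objects by non-negative matrix factorization," *Nature*, vol. 401, pp. 788–791, 1999.

[2] C. Ding, T. Li, and M. I. Jordan, "Convex and semi-nonnegative matrix factorizations," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 32, pp. 45–55, 2010.

[3] N. Gillis and A. Kumar, "Exact and heuristic algorithms for semi-nonnegative matrix factorization," *SIAM J. Matrix Analysis and Applications*, vol. 36, 2015; arXiv:1410.7220.

[4] A. Frieze, R. Kannan, and S. Vempala, "Fast Monte-Carlo algorithms for finding low-rank approximations," *J. ACM*, vol. 51, pp. 1025–1041, 2004.

[5] V. Guruswami and A. K. Sinop, "Optimal column-based low-rank matrix reconstruction," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2012.

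[6] A. Cutler and L. Breiman, "Archetypal analysis," *Technometrics*, vol. 36, pp. 338–347, 1994.

[7] R. Han, B. Osting, D. Wang, and Y. Xu, "Probabilistic methods for approximate archetypal analysis," arXiv:2108.05767, 2021.

[8] G. Van Buskirk, B. Raichel, and N. Ruozzi, "Sparse approximate conic hulls," in *Advances in Neural Information Processing Systems 30*, 2017, pp. 2534–2544.

[9] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combinatorics, Probability and Computing*, vol. 18, pp. 3–15, 2009.

[10] Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon, "Disjoint pairs in set systems and combinatorics of low rank matrices," arXiv:2411.13510, 2024.

[11] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canadian J. Mathematics*, vol. 17, pp. 533–540, 1965.

[12] B. Efron, "The convex hull of a random set of points," *Biometrika*, vol. 52, pp. 331–343, 1965.

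[13] M. Fickus, D. G. Mixon, and J. C. Tremain, "Steiner equiangular tight frames," *Linear Algebra and its Applications*, vol. 436, pp. 1014–1027, 2012.

[14] Z. Füredi, "New asymptotics for bipartite Turán numbers," *J. Combinatorial Theory, Series A*, vol. 75, pp. 141–144, 1996.

[15] R. Calderbank and W. M. Kantor, "The geometry of two-weight codes," *Bull. London Mathematical Society*, vol. 18, pp. 97–122, 1986.
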